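# A Short Convergence Proof for Stochastic Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Yu, Lin and Dong proposed a Monte Carlo method for a stochastic second-order-cone complementarity problem, based on either the smoothed natural residual or the Fischer-Burmeister function. Their main convergence theorem says that, with probability one, accumulation points of stationary points of the approximations are stationary for the true merit function. We give a short proof of this theorem, assuming that the random mapping is continuously differentiable and that it and its Jacobian have integrable bounds on bounded sets. The key is that the smoothed natural residual is an average of translates of the natural residual along one line. Jensen's inequality then replaces the original six-case analysis, and no Jacobian of the residual or of its smoothing has to be computed.

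**Key words:** *SSOCCP, natural residual, smoothing, Clarke generalized gradient, Monte Carlo approximation*

**Mathematics Subject Classification:** *90C33, 90C15*

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subseteq\Re^n$, where $\mathcal K^\nu:=\{(s_1,s_2)\in\Re\times\Re^{\nu-1}\mid \|s_2\|\le s_1\}$ is the second-order cone (SOC). The stochastic SOC complementarity problem (SSOCCP) asks for $(x,y,z)\in\Re^n\times\Re^n\times\Re^l$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad \mathbb E_\xi[F(x,y,z,\xi)]=0. \tag{1.1}$$

Here $\xi$ is a random variable with support $\Omega$, and $F$ takes values in $\Re^{n+l}$. This model is studied in [12]. An expected residual model is treated in [10], and the deterministic theory is surveyed in [3].

The conic conditions in (1.1) can be expressed by either the natural residual or the Fischer-Burmeister function,

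$$\phi_{\rm NR}(s,t):=s-[s-t]_+,\qquad \phi_{\rm FB}(s,t):=s+t-(s^2+t^2)^{1/2}.$$

Here $[\,\cdot\,]_+$ is the projection onto $\mathcal K^\nu$, and powers are taken in the Jordan algebra. Applying these functions to the $m$ blocks $(x^i,y^i)$ gives mappings $\Phi_{\rm NR},\Phi_{\rm FB}:\Re^{2n}\to\Re^n$. For either choice of $\Phi$, the solutions of (1.1) are the zeros of the objective in

$$\min_{(x,y,z)}\ \Theta(x,y,z):=\|\mathbb E_\xi[F(x,y,z,\xi)]\|^2+\|\Phi(x,y)\|^2. \tag{1.2}$$

Sun, Yu, Lin and Dong [12] replace the expectation by a sample average and $\Phi_{\rm NR}$ by a smoothing from [7]. Their main convergence result [12, Theorem 3.4] is that accumulation points of stationary points of these approximations are almost surely stationary for (1.2).

The difficulty lies in the natural residual. Jacobian consistency at a fixed point, as in [8], is not enough, because the point and the smoothing parameter move together. The proof in [12] uses the explicit Jacobian of the smoothing [7] and the explicit generalized Jacobian of the residual [3, Lemma 5.1]. It compares them in six cases, with subcases for the limiting ratios of spectral values to the smoothing parameter.

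We use neither formula. Subtracting a multiple of the identity element shifts the spectral values and leaves the spectral vectors unchanged. It follows that the smoothed residual is an average of translates of the residual itself. The gradient of its squared norm is then, asymptotically, an average of gradients of $\|\Phi_{\rm NR}\|^2$ at nearby points. The Clarke generalized gradient is convex and contains all limits of such gradients, which gives the result.

The ideas behind this argument have a history. The integral representation of the scalar smoothing is due to Chen and Mangasarian [2], and Fukushima, Luo and Tseng [7] carried that smoothing to the SOC through spectral values. Consistency of mollified gradients with the Clarke gradient goes back at least to Ermoliev, Norkin and Wets [6]. See also [11] for convolution smoothing in variational inequalities, [1] for finite max-functions, and [9] for a general stability theorem for averaged subdifferentials. Our contribution is to view the SOC smoothing as a one-dimensional mollification of the vector-valued residual, which lets this classical reasoning replace the case analysis.

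Section 2 fixes the background, and Section 3 contains the proofs. We write $w:=(x,y,z)$ and $v:=(x,y)$, and $\nabla$ denotes the transposed Jacobian in these variables. Our standing assumption is the following.

**(A)** $F(\cdot,\xi)$ is continuously differentiable for each $\xi\in\Omega$, $F(w,\cdot)$ is measurable for each $w$, and for every ball $B$,

$$\mathbb E_\xi\Big[\sup_{w\in B}\big(\|F(w,\xi)\|+\|\nabla F(w,\xi)\|\big)\Big]<\infty .$$

This covers the setting of [12], where $F$ is twice continuously differentiable in $w$, $\Omega$ is compact, and $F$ and $\nabla F$ are continuous, hence bounded, on $B\times\Omega$ for compact $B$.

## 2 Preliminaries

### 2.1 Jordan algebras

The Jordan product on $\Re\times\Re^{\nu-1}$ is $s\circ t:=(s^Tt,\ t_1s_2+s_1t_2)$, with identity $e:=(1,0,\dots,0)$. We write $s^2:=s\circ s$, and $s^{1/2}$ for the unique square root in $\mathcal K^\nu$ of $s\in\mathcal K^\nu$. The spectral values and vectors of $s$ are

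$$\lambda_j:=s_1+(-1)^j\|s_2\|,\qquad u^j:=\tfrac12\big(1,(-1)^j\omega\big),\qquad j=1,2,$$

where $\omega:=s_2/\|s_2\|$ if $s_2\ne0$, and $\omega$ is any fixed unit vector otherwise. For $\nu=1$, read $\lambda_j=s$ and $u^j=\frac12$. The projection is given by the standard formula $[s]_+=[\lambda_1]_+u^1+[\lambda_2]_+u^2$, where $[\lambda]_+:=\max\{\lambda,0\}$; see [7]. Since $s-\tau e$ has the same second component as $s$, we get

$$[s-\tau e]_+=[\lambda_1-\tau]_+u^1+[\lambda_2-\tau]_+u^2,\qquad \tau\in\Re. \tag{2.1}$$

The projection is nonexpansive, so $\Phi_{\rm NR}$ is globally Lipschitz. The projection is also continuously differentiable near every $s$ with $\lambda_1\lambda_2\neq0$, since it coincides there with $0$, with the identity map, or with $\lambda_2u^2$ where $s_2\ne0$.

### 2.2 Variational analysis

The *Clarke generalized gradient* [5] of a locally Lipschitz real function $H$ is the nonempty compact convex set

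$$\partial H(\bar w):=\operatorname{co}\Big\{\lim_{k\to\infty}\nabla H(w^k)\ \Big|\ w^k\to\bar w,\ H\text{ is differentiable at each }w^k\Big\}. \tag{2.2}$$

A point $\bar w$ is *stationary* if $0\in\partial H(\bar w)$. For continuously differentiable $H$, this means $\nabla H(\bar w)=0$.

As in [12], we take as known that $\|\phi_{\rm FB}\|^2$ is continuously differentiable on $\Re^\nu\times\Re^\nu$ [4, Proposition 2]. This makes the Fischer-Burmeister problems smooth, so that stationarity for them means a vanishing gradient. It plays no role for the natural residual.

## 3 Monte Carlo Approximation Method

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $N_k\to\infty$. We use the samples only through the strong law of large numbers: for each integrable $\psi$,

$$\frac1{N_k}\sum_{i=1}^{N_k}\psi(\xi^i)\to\mathbb E_\xi[\psi(\xi)]\qquad\text{with probability one.} \tag{3.1}$$

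Put

$$f(w):=\mathbb E_\xi[F(w,\xi)],\qquad f_k(w):=\frac1{N_k}\sum_{i=1}^{N_k}F(w,\xi^i).$$

By (A) and dominated convergence, $f$ is continuously differentiable and $\nabla f=\mathbb E_\xi[\nabla F]$.

For $\mu>0$, the smoothing used in [12] is

$$\phi^\mu_{\rm NR}(s,t):=s-\mu\sum_{j=1}^2 g\Big(\frac{\lambda_j}{\mu}\Big)u^j,\qquad g(\alpha):=\frac{\sqrt{\alpha^2+4}+\alpha}{2},$$

where $\lambda_j$ and $u^j$ are the spectral values and vectors of $s-t$. Let $\Phi^\mu_{\rm NR}$ be its blockwise version, and let $\mu_k\to0+$. We treat two cases:

$$\begin{array}{lll}
\text{(NR)}& \Psi:=\|\Phi_{\rm NR}\|^2, & \Psi^k:=\|\Phi_{\rm NR}^{\mu_k}\|^2;\\[2pt]
\text{(FB)}& \Psi:=\|\Phi_{\rm FB}\|^2, & \Psi^k:=\Psi.
\end{array}$$

In both, the objective of (1.2) is $\Theta(w)=\|f(w)\|^2+\Psi(v)$, and the approximation problem is

$$\min_w\ \Theta^k(w):=\|f_k(w)\|^2+\Psi^k(v). \tag{3.2}$$

The first lemma is the classical uniform law of large numbers, proved by Wald's argument [13]. We need a single exceptional event because accumulation points depend on the sample.

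**Lemma 3.1.** *Under* (A)*, there is an event of probability one on which the following holds. Whenever $w^k\to\bar w$ along a subsequence, $f_k(w^k)\to f(\bar w)$ and $\nabla f_k(w^k)\to\nabla f(\bar w)$ along that subsequence.*

*Proof.* Let $h$ be an entry of $\pm F$ or $\pm\nabla F$, and let $B$ be an open ball with rational center and radius. The function $h_B(\xi):=\sup_{w\in B}h(w,\xi)$ is measurable, being a supremum over rational points, and integrable by (A). Take the event on which (3.1) holds for all these countably many functions. If $w^k\to\bar w\in B$, then

$$\limsup_k\frac1{N_k}\sum_{i=1}^{N_k}h(w^k,\xi^i)\le\mathbb E_\xi[h_B(\xi)].$$

As $B$ shrinks to $\bar w$, the right side tends to $\mathbb E_\xi[h(\bar w,\xi)]$ by dominated convergence. Applying this to both $h$ and $-h$ proves the claim. □

Next we write the smoothing as an average. Let

$$\rho(\tau):=g''(\tau)=2(\tau^2+4)^{-3/2}.$$

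Since $g'(-\infty)=0$ and $g'(+\infty)=1$, this is a probability density, and its first moment is finite. Let $d\in\Re^{2n}$ have $x$-part $0$ and $y$-part equal to $e$ in each block. All integrals below are over $\Re$.

**Lemma 3.2.** *For $\mu>0$, the mapping $\Phi^\mu_{\rm NR}$ is continuously differentiable, and*

$$\Phi^\mu_{\rm NR}(v)=\int\Phi_{\rm NR}(v+\mu\tau d)\,\rho(\tau)\,d\tau,\qquad
\nabla\Phi^\mu_{\rm NR}(v)=\int\nabla\Phi_{\rm NR}(v+\mu\tau d)\,\rho(\tau)\,d\tau. \tag{3.3}$$

*For each $v$, the second integrand is defined for all but finitely many $\tau$.*

*Proof.* Both $g(\tau)$ and $\tau g'(\tau)$ vanish as $\tau\to-\infty$, so integration by parts gives $g(\alpha)=\int[\alpha-\tau]_+\rho(\tau)\,d\tau$. Hence, by (2.1) applied to $s-t$,

$$\mu\sum_{j=1}^2g\Big(\frac{\lambda_j}\mu\Big)u^j=\int\sum_{j=1}^2[\lambda_j-\mu\tau]_+u^j\,\rho(\tau)\,d\tau=\int[s-t-\mu\tau e]_+\,\rho(\tau)\,d\tau .$$

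Subtracting from $s$ gives the first identity in each block.

By Section 2.1, $\Phi_{\rm NR}$ is continuously differentiable near $v+\mu\tau d$ unless $\mu\tau$ is a spectral value of some $x^i-y^i$. This excludes at most $2m$ values of $\tau$. Since $\Phi_{\rm NR}$ is globally Lipschitz, its difference quotients and Jacobians are uniformly bounded. Dominated convergence now gives the second identity and the continuity of $\nabla\Phi^\mu_{\rm NR}$. □

If $L$ is a Lipschitz constant of $\Phi_{\rm NR}$, then (3.3) gives $\|\Phi^\mu_{\rm NR}(v)-\Phi_{\rm NR}(v)\|\le\mu L\|d\|\int|\tau|\rho(\tau)\,d\tau$ for all $v$. In particular,

$$v^k\to\bar v\quad\Longrightarrow\quad\Phi^{\mu_k}_{\rm NR}(v^k)\to\Phi_{\rm NR}(\bar v). \tag{3.4}$$

The result on global solutions [12, Theorem 3.1] follows at once, by the usual argument.

**Theorem 3.3.** *Assume* (A) *and $\mu_k\to0+$. In both cases* (NR) *and* (FB)*, the following holds with probability one. If $w^k$ globally solves* (3.2) *for each $k$, then every accumulation point of $\{w^k\}$ globally solves* (1.2)*.*

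*Proof.* Work on the event of Lemma 3.1, and let $w^k\to\bar w$ along a subsequence. Use that lemma, together with (3.4) or the continuity of $\|\Phi_{\rm FB}\|^2$, to pass to the limit in $\Theta^k(w^k)\le\Theta^k(w)$. This gives $\Theta(\bar w)\le\Theta(w)$ for every $w$. □

We turn to stationary points. The next lemma takes the place of the six cases in [12].

**Lemma 3.4.** *In case* (NR)*, if $v^k\to\bar v$ and $\mu_k\to0+$, then $\operatorname{dist}\big(\nabla\Psi^k(v^k),\partial\Psi(\bar v)\big)\to0$.*

*Proof.* Drop the subscript NR, and put

$$v^k_\tau:=v^k+\mu_k\tau d,\qquad G_k(\tau):=2\nabla\Phi(v^k_\tau)\,\Phi^{\mu_k}(v^k).$$

For $\tau$ outside a countable set, $\Phi$ is differentiable at $v^k_\tau$ for every $k$. The vectors $G_k(\tau)$ are bounded uniformly in $k$ and $\tau$, by (3.4) and the Lipschitz property. By (3.3),

$$\nabla\Psi^k(v^k)=\int G_k(\tau)\rho(\tau)\,d\tau.$$

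Fix $\tau$ outside the countable set. Then $v^k_\tau\to\bar v$, and (3.4) gives

$$G_k(\tau)-\nabla\Psi(v^k_\tau)=2\nabla\Phi(v^k_\tau)\big(\Phi^{\mu_k}(v^k)-\Phi(v^k_\tau)\big)\to0 .$$

By (2.2), every accumulation point of the bounded sequence $\{G_k(\tau)\}$ therefore lies in $\partial\Psi(\bar v)$. Thus $\operatorname{dist}(G_k(\tau),\partial\Psi(\bar v))\to0$. The distance to a convex set is a convex function, so Jensen's inequality and bounded convergence yield

$$\operatorname{dist}\big(\nabla\Psi^k(v^k),\partial\Psi(\bar v)\big)\le\int\operatorname{dist}\big(G_k(\tau),\partial\Psi(\bar v)\big)\rho(\tau)\,d\tau\to0. \qquad\square$$

We can now prove the main theorem, [12, Theorem 3.4].

**Theorem 3.5.** *Assume* (A) *and $\mu_k\to0+$. In both cases* (NR) *and* (FB)*, the following holds with probability one. If $w^k$ is stationary for* (3.2) *for each $k$, or more generally if $\nabla\Theta^k(w^k)\to0$, then every accumulation point $\bar w=(\bar v,\bar z)$ of $\{w^k\}$ is stationary for* (1.2)*:*

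$$0\in\partial\Theta(\bar w)=2\nabla f(\bar w)f(\bar w)+\partial\Psi(\bar v)\times\{0\}. \tag{3.5}$$

*In case* (FB)*, this says that $\nabla\Theta(\bar w)=0$.*

*Proof.* The equality in (3.5) follows directly from (2.2), since $\|f\|^2$ is continuously differentiable. Work on the event of Lemma 3.1, and pass to a subsequence with $w^k=(v^k,z^k)\to\bar w$. Then

$$\big(\nabla\Psi^k(v^k),0\big)=\nabla\Theta^k(w^k)-2\nabla f_k(w^k)f_k(w^k)\to-2\nabla f(\bar w)f(\bar w).$$

The limit of $\nabla\Psi^k(v^k)$ belongs to $\partial\Psi(\bar v)$. In case (NR) this is Lemma 3.4, and in case (FB) it is the definition (2.2), because $\Psi^k=\Psi$. This proves (3.5). □

## 4 Conclusions

Under assumption (A), we have proved the two convergence theorems of [12, Section 3] for both complementarity functions. The nonsmooth part of the proof consists of the averaging identity (3.3) and one application of Jensen's inequality. No relation between $N_k$ and $\mu_k$ is required. The argument also needs no second derivatives of $F$ and no compactness of $\Omega$, and it allows inexact stationary points. The convergence rates and error bounds in [12, Sections 4 and 5] are separate results and are not treated here.
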